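# Risk Deviance of Support Vector Machines without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the risk deviance bounds of Hush, Scovel and Steinwart for support vector machines (SVMs) with variable offset. The weight vector of an SVM lies in a small ball, and the clipped cost does not distinguish between large offsets. A single induction on the sample size then bounds the deviance for all such weight vectors and all offsets at once. The proof uses no stability, no covering numbers and no concentration inequality other than Markov's. It gives exactly the original exponent, removes the additive term, and allows the covering number to be replaced by 4.

## 1 Introduction

Bousquet and Elisseeff (2002) used algorithmic stability to bound the deviance between the risk and the empirical risk of the soft margin SVM without offset. A variable offset destroys this stability. Hush, Scovel and Steinwart (2003, 2007), whom we cite as HSS with the numbering of their 2003 report, showed that a comparable bound nevertheless holds. This is their main result, HSS Theorem 3.2, together with its refinement, HSS Theorem 3.3. Their proof combines stability at each fixed offset, the concentration theorem of Bousquet and Elisseeff, a subdifferential argument showing that the solution is Hölder continuous in the offset, and a union bound over a cover of the offsets.

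The shortest alternative we know is the Rademacher margin bound (Koltchinskii & Panchenko, 2002; Bartlett & Mendelson, 2002; Meir & Zhang, 2003). It combines the inequality of McDiarmid (1989), symmetrization, contraction, and an estimate for linear classes. Let $C$ be the regularization parameter, $K$ the radius of the data and $\gamma$ the margin. On the usual set $|\psi|\le\sqrt C$, $|b|\le 1+\sqrt CK$ of weights and offsets, that bound has the complexity term $2(1+2\sqrt CK)/(\gamma\sqrt n)$ (see e.g. Nakakita, 2025, Section 4). In this form it does not imply the HSS theorem. For example, it is vacuous when $\gamma=CK^2=n^{-1/2}$, where HSS obtain a deviance of order $\sqrt{(\ln n)/n}$.

We prove both HSS bounds, for all values of the parameters, by making two simplifications. First, the analysis of how the solution depends on the sample and on the offset is replaced by the inequality $|\psi|\le CK/2$ and a truncation of the offset, made separately for each label. Second, the uniform bound that remains is proved by one induction on an exponential moment. The Rademacher method could also be used at that point, but it would need an estimate of the expected supremum and a separate concentration theorem. The induction needs neither, and gives both tails with the HSS exponent directly.

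Several ingredients have earlier sources. The induction step applies classical symmetrization to a single sample point, followed by the two-point case of the contraction inequality of Ledoux and Talagrand (1991, Theorem 4.12), which we prove without their case analysis. The hyperbolic cosine of the norm is used as in Pinelis (1994). The inequality $|\psi|\le CK/2$ is familiar from the box constraints of the dual SVM problem (Vapnik, 1998). Truncating an offset is also a known device; see Li et al. (2026, Lemma 8) for an instance in neural networks.

In Section 2 we prove the uniform bound. In Section 3 we apply it to classification and obtain the HSS theorem. We do not need the graphical formalism of HSS, and we do not revisit their separate results on estimation error and consistency. Like HSS, we leave measurability aside.

## 2 Uniform deviance bounds

Let $X$ be a set, let $Y=\{-1,1\}$, and let $z=(x,y)$ have distribution $\mathcal P$ on $Z=X\times Y$. An $n$-sample $z_n=(z_n(1),\dots,z_n(n))$ consists of independent copies of $z$ and has distribution $\mathcal P_n$. We write $E_z$ for expectation over one point, $E$ for expectation over the sample, and $E_n$ for the sample mean. Throughout, $\phi:\mathbb R\to\mathbb R$ is odd and 1-Lipschitz.

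Our tool is a pair of two-point inequalities.

**Lemma 2.1.** *Fix $s>0$ and a nonempty set $T$, and put $M(a)=\exp(s\sup_T a)$ for bounded $a:T\to\mathbb R$. Then for all bounded $a,h:T\to\mathbb R$,*

$$M(a+\phi\circ h)+M(a-\phi\circ h)\le M(a+h)+M(a-h). \tag{1}$$

*Moreover, any vectors $u,w$ in a real Hilbert space satisfy*

$$\cosh|u+w|+\cosh|u-w|\le 2\cosh|u|\cosh|w|. \tag{2}$$

*Proof.* Define numbers $m$ and $d$ by $\sup(a+h)=m+d$ and $\sup(a-h)=m-d$. Then $a+|h-d|\le m$ on $T$, so

$$a\pm\phi\circ h\le a+|h-d|\pm\phi(d)\le m\pm\phi(d).$$

The left side of (1) is therefore at most $2e^{sm}\cosh(s\phi(d))$, while the right side equals $2e^{sm}\cosh(sd)$. Since $|\phi(d)|\le|d|$, this proves (1).

The function $F(p)=\cosh\sqrt p=\sum_k p^k/(2k)!$ is convex on $[0,\infty)$, so $F(p+q)+F(p-q)$ is nondecreasing in $|q|\le p$. With $p=|u|^2+|w|^2$, the choice $q=2u\cdot w$ gives the left side of (2) and the choice $q=2|u||w|$ gives the right side. ♦

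We apply the lemma to functions that have one parameter vector for each label.

**Theorem 2.1.** *Let $V$ be a real Hilbert space, let $r>0$, and let $v:X\to V$ satisfy $|v(x)|\le r$. Let $T$ be the set of pairs $t=(t_1,t_{-1})$ of vectors in the closed unit ball of $V$, and put $g_z(t)=\phi(t_y\cdot v(x))$. Then for every $\epsilon>0$,*

$$\mathcal P_n\Big(\sup_{t\in T}|E_ng_z(t)-E_zg_z(t)|>\epsilon\Big)\le 4e^{-\frac{n\epsilon^2}{8r^2}}.$$

*Proof.* Identify each $u=(u_1,u_{-1})\in V\oplus V$ with the function $t\mapsto t\cdot u$ on $T$. Put $w_z=(v(x),0)$ if $y=1$ and $w_z=(0,v(x))$ if $y=-1$, so that $g_z=\phi\circ w_z$. Fix $s>0$, let $M$ be as in Lemma 2.1, and define

$$\bar g=E_zg_z,\qquad S_k=\frac12\sum_{i=1}^k\big(g_{z_n(i)}-\bar g\big),\qquad W(u)=4\cosh(s|u_1|)\cosh(s|u_{-1}|).$$

For any bounded $a:T\to\mathbb R$ we have

$$a+\tfrac12(g_z-\bar g)=\tfrac12(a+g_z)+\tfrac12E_{z'}(a-g_{z'}).$$

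Since $M$ is convex, Jensen's inequality and then (1) give

$$\begin{aligned}
E_zM\big(a+\tfrac12(g_z-\bar g)\big)&\le\tfrac12E_z\big[M(a+g_z)+M(a-g_z)\big]\\
&\le\tfrac12E_z\big[M(a+w_z)+M(a-w_z)\big].
\end{aligned}\tag{3}$$

We claim that for $0\le k\le n$,

$$E\,M(u+S_k)\le W(u)\cosh^k(sr),\qquad\forall u\in V\oplus V. \tag{4}$$

For $k=0$ this holds because $M(u)=e^{s|u_1|}e^{s|u_{-1}|}$. For $k\ge1$, condition on the first $k-1$ sample points and apply (3) with $a=u+S_{k-1}$. Since $z=z_n(k)$ is independent of $S_{k-1}$, the induction hypothesis applies at $u\pm w_z$ and gives

$$E\,M(u+S_k)\le\tfrac12E_z\big[W(u+w_z)+W(u-w_z)\big]\cosh^{k-1}(sr).$$

One component of $w_z$ is zero and the other has norm at most $r$. By (2) the bracket is thus at most $2W(u)\cosh(sr)$, and (4) follows.

Let $D$ be the supremum in the theorem. Since $T=-T$ and $S_n$ is odd, $\sup_TS_n=nD/2$. Markov's inequality, (4) at $u=0$, and $\cosh(sr)\le e^{s^2r^2/2}$ give

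$$\mathcal P_n(D>\epsilon)\le 4e^{ns^2r^2/2-ns\epsilon/2}.$$

Now take $s=\epsilon/(2r^2)$. ♦

## 3 Classification

Let $X$ be a subset of a real Hilbert space $H$ and suppose that $|supp(x)|\le K$. After restricting to the support we may assume that $|x|\le K$ on $X$. A pair $f=(\psi,b)\in H\times\mathbb R$ represents the function $f(x)=\psi\cdot x+b$. For $\gamma>0$ its $\gamma$-clipped loss, risk and empirical risk are

$$l_\gamma(f,z)=\min\Big(1,\max\Big(0,1-\frac{yf(x)}{\gamma}\Big)\Big),\qquad R(f)=E_zl_\gamma(f,z),\qquad R_{emp}(f)=E_nl_\gamma(f,z).$$

The next theorem places no restriction on the offset.

**Theorem 3.1.** *Suppose that $|supp(x)|\le K$. Then for all $C,\gamma,\epsilon>0$,*

$$\mathcal P_n\Big(\sup_{|\psi|\le CK/2,\ b\in\mathbb R}|R(\psi,b)-R_{emp}(\psi,b)|>\epsilon\Big)\le 4e^{-\frac{n\epsilon^2}{2(2\frac{CK^2}{\gamma}+1)^2}}.$$

*Proof.* Let $\phi(p)$ be the point of $[-\frac12,\frac12]$ nearest to $p$, and put $\rho=CK^2/(2\gamma)$. For $f=(\psi,b)$ with $|\psi|\le CK/2$ we have

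$$l_\gamma(f,z)=\frac12-\phi\Big(\frac{y\,\psi\cdot x}{\gamma}+\Big(\frac{yb}{\gamma}-\frac12\Big)\Big),\qquad\Big|\frac{y\,\psi\cdot x}{\gamma}\Big|\le\rho. \tag{5}$$

For each label $y$, let $b_y$ be the point of $[-\rho-\frac12,\rho+\frac12]$ nearest to $yb/\gamma-\frac12$. Replacing $yb/\gamma-\frac12$ by $b_y$ in (5) does not change the loss: if the two numbers differ, then the old and new arguments of $\phi$ are both at least $\frac12$ or both at most $-\frac12$.

Put $r=2\rho+\frac12$ and define vectors in $V=H\oplus\mathbb R$ by

$$v(x)=\sqrt r\,\Big(\sqrt{\tfrac{C}{2\gamma}}\;x,\ \sqrt{\rho+\tfrac12}\Big),\qquad t_y=\frac1{\sqrt r}\Big(\sqrt{\tfrac{2}{C\gamma}}\;y\psi,\ \frac{b_y}{\sqrt{\rho+1/2}}\Big).$$

Each pair in parentheses has squared norm at most $\rho+(\rho+\frac12)=r$, so $|v(x)|\le r$ and $|t_y|\le1$. Also $t_y\cdot v(x)=y\,\psi\cdot x/\gamma+b_y$, so $l_\gamma(f,z)=\frac12-g_z(t)$. The result follows from Theorem 2.1, because $8r^2=2(2CK^2/\gamma+1)^2$. ♦

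For $C>0$, an SVM solution is a minimizer over $H\times\mathbb R$ of the soft margin criterion

$$J_n(\psi,b)=|\psi|^2+CE_n\max\big(0,1-y(\psi\cdot x+b)\big).$$

We can now prove the HSS theorem.

**Theorem 3.2.** *Suppose that $|supp(x)|\le K$. Let $\hat A_{z_n}$ be any minimizer of $J_n$, chosen to be $(0,y^*)$ when all sample labels equal $y^*$. For $\gamma,\epsilon>0$ put*

$$N_1=\frac{64(\sqrt CK+\sqrt2)^3}{\gamma^2\epsilon^2}+1,\qquad N_2=\frac{8(\sqrt CK+1)}{\gamma\epsilon}+1.$$

*Then*

$$\mathcal P_n\Big(|R(\hat A_{z_n})-R_{emp}(\hat A_{z_n})|>\epsilon\Big)\le\min(4,N_1,N_2)\,e^{-\frac{n\epsilon^2}{2(2\frac{CK^2}{\gamma}+1)^2}}. \tag{6}$$

HSS Theorems 3.2 and 3.3 have the same hypotheses and exponent, with the factors $N_1$ and $N_2$ respectively. They concern the smaller event that the deviance exceeds $\epsilon+CK^2/(\gamma n)$, and they are vacuous at $\epsilon=0$. Thus (6) contains both.

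*Proof.* We need three elementary estimates on the solution. HSS quote the offset bound from Howse, Hush and Scovel (2001); we include a proof.

**Lemma 3.1.** *The solution $(\psi,b)=\hat A_{z_n}$ satisfies*

$$|\psi|\le CK/2,\qquad|\psi|\le\sqrt C,\qquad|b|\le1+K|\psi|.$$

*Proof.* For $0<\tau<1$ we have $J_n(\psi,b)\le J_n(\tau\psi,b)$. The hinge function is 1-Lipschitz, so

$$(1-\tau^2)|\psi|^2\le(1-\tau)CK|\psi|.$$

Dividing by $1-\tau$ and letting $\tau\to1$ gives the first estimate. The second follows from $|\psi|^2\le J_n(\psi,b)\le J_n(0,0)=C$.

If only one label occurs, then $|b|=1$. Suppose that both occur and that $|b|>1+K|\psi|$. Then $y(\psi\cdot x+b)$ exceeds $1$ at the sample points with $y=\operatorname{sign}b$ and is less than $-1$ at the others. Moving $b$ slightly towards zero keeps the penalties of the former at zero and strictly lowers those of the latter, which contradicts minimality. ♦

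By the first estimate, Theorem 3.1 gives (6) with the factor 4. If $\gamma\epsilon\le2(1+\sqrt CK)$, then $N_1,N_2\ge5$ and we are done. Otherwise the other two estimates show that $f=\hat A_{z_n}$ satisfies

$$|f(x)|\le1+2\sqrt CK<\gamma\epsilon,\qquad\forall x\in X.$$

All values of $l_\gamma(f,\cdot)$ then lie in $[1-\epsilon,1]$. So do $R(f)$ and $R_{emp}(f)$, and the probability in (6) is zero. ♦

In terms of a confidence level $0<\delta<1$, the factor 4 in (6) shows that with probability at least $1-\delta$,

$$|R(\hat A_{z_n})-R_{emp}(\hat A_{z_n})|\le\Big(\frac{2CK^2}{\gamma}+1\Big)\sqrt{\frac{2\ln(4/\delta)}{n}}. \tag{7}$$

Compared with HSS inequality (17), the term $CK^2/(\gamma n)$ and the $\ln n$ under the square root have disappeared. The SVM with offset therefore has the same $n^{-1/2}$ rate that Bousquet and Elisseeff (2002) obtained without offset.

Finally, (7) uses only the first estimate of Lemma 3.1, which holds whenever $\psi$ minimizes $J_n(\cdot,b')$ for some $b'$. Both $b'$ and the offset finally used may depend on the data in any way. In particular, (7) also holds for the fixed-$C$ variations of SVM in HSS Sections 4 and 6, where the offset is chosen to minimize the empirical risk.
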